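# ESTIMATION OF STARSHAPED SEQUENCES OF MEANS IN EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

A vector of means is upper-starshaped when its weighted running averages are nondecreasing. Shaked (1979) derived its maximum likelihood estimate for Poisson and normal populations, and conjectured that his algorithm also handles gamma and geometric ones. Here the estimate is obtained from a recursion and one scalar equation, for arbitrary weights, sample sizes and data interior to the range of the mean. The result holds in every natural exponential family that satisfies a mild growth condition and an explicit condition on its variance function, including the gamma and geometric families. Given the growth condition, the variance condition is also necessary for the estimate to be unique for all such weights, sample sizes and data. Both cases of the conjecture are false: with four or more populations, the algorithm succeeds for all data only when the variance function is affine. In neither case can the estimate in general be written in radicals.

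*Key words and phrases.* Order restricted inference, starshaped sequences, maximum likelihood estimation, variance function, gamma and geometric extremum problems.

## 1. Introduction

Fix positive weights $w_1,\dots,w_n$. For a vector $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ write
$$W(m)=\sum_{i\le m}w_i,\qquad \bar\mu_m=\sum_{i\le m}w_i\mu_i/W(m).$$
Call $\boldsymbol\mu$ *upper-starshaped* if $\mu_{m+1}\ge\bar\mu_m$ for $1\le m<n$, and *lower-starshaped* if these inequalities are reversed. Shaked (1979) also requires nonnegativity; in the upper-starshaped problem we allow any lower bound on $\mu_1$. The restriction expresses improvement on the average. For example, a piecewise constant hazard rate has an increasing average (is IHRA) exactly when its values, weighted by the lengths of the pieces, are upper-starshaped.

When the means of $n$ populations are known to be nondecreasing, the maximum likelihood estimate (m.l.e.) is the same function of the sample means $g_1,\dots,g_n$ in every exponential family (Brunk (1955), Barlow et al. (1972)). Under the starshaped restriction it depends on the family. Shaked (1979) gave formulas for Poisson and normal means when the weights equal the sample sizes or precisions. Both come from one algorithm: impose $\mu_{m+1}=\bar\mu_m$ wherever $g_{m+1}<\bar g_m$, and solve the likelihood equations in the remaining variables. He left the gamma and geometric problems open and conjectured that the algorithm solves them as well. Dykstra and Robertson (1982, 1983) developed tests for multinomial, Poisson and normal parameters, and Dykstra (1984) treated the least squares projections by means of dual cones. We know of no earlier solution of the two open problems or decision of the conjecture.

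In Section 2 the m.l.e. is found, with the weights no longer tied to the sample sizes, under a growth condition and a condition (H) on the variance function. The log likelihood need not be concave in $\boldsymbol\mu$, and it is not in the two open problems. Section 3 shows that (H) is exactly the condition for the estimate to be always unique. Section 4 disproves the conjecture, gives the correct pooling rule, and shows that the two problems have no general solution in radicals. Section 5 contains a counterexample that can be checked by hand and an application.

Several of the tools are borrowed. The recursion is a shooting method for the Kuhn–Tucker conditions. For gamma populations our change of variables can be taken to be the logarithmic substitution of geometric programming (Duffin, Peterson and Zener (1967)). In general it rests on the known criterion for convexity of a quasi-arithmetic mean (Hardy, Littlewood and Pólya (1952), Section 3.16; Páles and Pasteczka (2020)). Deducing convexity from uniqueness of projections is the theme of the theory of Chebyshev sets. The closest such result to Section 3 is Theorem 7.3 of Bauschke, Wang, Ye and Yuan (2009), which in our setting requires the mean to range over the whole line.

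## 2. The exponential family extremum problem

Consider a natural exponential family whose mean ranges over $I=(\alpha,\beta)$, $-\infty\le\alpha<\beta\le\infty$, and whose variance function is $V$. We use only that $V$ is positive and continuously differentiable on $I$. Fix $x_0\in I$. Up to a term free of $x$, the negative log likelihood of the mean $x$ at the observation $g$ is
$$\ell(g,x)=\int_{x_0}^x\frac{t-g}{V(t)}\,dt .$$
Throughout the paper we assume the growth condition
$$\ell(g,x)\to\infty\quad\text{as }x\downarrow\alpha,\quad\text{for each }g\in I.\tag{2.1}$$
It holds in every regular family, and whenever $\alpha$ is finite and $V(x)=O(x-\alpha)$ as $x\downarrow\alpha$.

Let $g_i$ be the mean of a sample of size $\nu_i$ from the $i$th population. The $\nu_i$ may be any positive numbers, so known dispersion or shape parameters can be absorbed in them. Choose $b\in[\alpha,\beta)$, put $\bar\mu_0=b$, and let
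$$\mathcal C=\{\boldsymbol\mu\in I^n:\ \mu_{m+1}\ge\bar\mu_m,\ m=0,\dots,n-1\}.$$
The choice $b=\alpha$ leaves $\mu_1$ unrestricted in $I$. The m.l.e. solves
$$\text{minimize }F(\boldsymbol\mu)=\sum_{i=1}^n\nu_i\,\ell(g_i,\mu_i)\quad\text{subject to }\boldsymbol\mu\in\mathcal C.\tag{2.2}$$
Shaked's gamma and geometric problems are the cases $V(x)=x^2$ and $V(x)=x+x^2$, with $I=(0,\infty)$, $b=0$ and $\boldsymbol\nu=\mathbf w$.

In this section we assume that $g_1\in I$, and that every other $g_i$ lies in $I$ or equals a finite $\alpha$. Then a solution exists (Lemma A.1). The case $g_1=\alpha$ is taken up after Theorem 2.1. Sample means equal to $\beta$ are not treated.

Put $v=V'/V$ and, with $1/\infty=0$,
$$A(x)=v(x)-\frac1{x-\alpha},\qquad B(x)=v(x)+\frac1{\beta-x}.$$
The condition on the family is the following.

**(H)** *There is a function $k$ on $I$, either positive and concave or identically $\infty$, such that $A\le1/k\le B$.*

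The normal, Poisson and binomial families satisfy (H) with $k\equiv\infty$, as does every affine $V$. For the geometric and negative binomial families take $k(x)=x$. For $V(x)=x^p$ on $(0,\infty)$ with $p\ge1$, which includes the gamma and inverse Gaussian families, take $k(x)=x/p$.

To describe the solution, introduce the scores
$$r_i(x)=\frac{\nu_i(g_i-x)}{w_iV(x)},\qquad\text{so that}\qquad\frac{\partial F}{\partial\mu_i}=-w_ir_i(\mu_i).$$
Under (H) we have $B\ge0$, and therefore $1+(g_i-x)v(x)\ge1-(g_i-x)/(\beta-x)>0$ for $\alpha<x\le g_i$. Hence $r_i$ decreases strictly to $0$ on $(\alpha,g_i]$. It is negative to the right of $g_i$.

For $\rho\ge0$ let $h_i(\rho)$ be the solution $x\in I$ of $r_i(x)=\rho$, and let $h_i(\rho)=\alpha$ if there is none. For $\rho<0$ put $h_i(\rho)=h_i(0)=g_i$. Then $h_i$ is a continuous nonincreasing map into $[\alpha,g_i]$, and
$$r_i(a)\le\rho\iff a\ge h_i(\rho)\qquad(a\in I,\ \rho\ge0).\tag{2.3}$$
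With $q=w_i\rho/\nu_i\ge0$, the main cases are these.

| Family | $h_i(\rho)$ |
|---|---|
| normal | $g_i-q$ |
| Poisson | $g_i/(1+q)$ |
| gamma | $2g_i\big/\big(1+\sqrt{1+4qg_i}\big)$ |
| geometric | $2g_i\big/\big(1+q+\sqrt{(1+q)^2+4qg_i}\big)$ |

Let $S=[0,\infty)$ if $b>\alpha$, and $S=[0,r_1(\alpha+))$ if $b=\alpha$. For $s\in S$ define $u_m=u_m(s)$ and $\rho_m=\rho_m(s)$ by
$$u_1=\max(b,h_1(s)),\qquad\rho_1=s,\tag{2.4}$$
$$u_{m+1}=\max\big(\bar u_m,h_{m+1}(\rho_m)\big),\qquad
\rho_{m+1}=\rho_m-\frac{w_{m+1}}{W(m+1)}\big(\rho_m-r_{m+1}(\bar u_m)\big)^+.\tag{2.5}$$
All these functions are continuous on $S$. The estimate is obtained by adjusting $s$ until $\rho_n(s)=0$.

As an illustration take normal populations with $V=1$, $b=0$, $w_i=\nu_i=1$ and $\mathbf g=(0,2,0)$. For $0\le s\le2$ the recursion gives $\mathbf u=(0,\,2-s,\,1-s/2)$ and $3\rho_3=5s/2-1$. Thus $s=2/5$, and the estimate is $(0,8/5,4/5)$.

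We first put the first order conditions in a convenient form. For $\varepsilon\ge0$ call $\boldsymbol\mu\in\mathcal C$ *$\varepsilon$-stationary* if it satisfies the Kuhn–Tucker conditions for minimizing $F+\varepsilon W(n)\bar\mu_n$ over $\mathcal C$. When $\varepsilon=0$ we say *stationary*. The constraints are linear, so every local minimizer satisfies these conditions. Let $\lambda_m$ denote the multiplier of the constraint $\mu_m\ge\bar\mu_{m-1}$. The next result does not use (H).

**PROPOSITION 2.1.** *A vector $\boldsymbol\mu\in\mathcal C$ is $\varepsilon$-stationary if and only if there are numbers $\rho_1,\dots,\rho_n$ with $\rho_n=\varepsilon$ such that, for $1\le m<n$,*
$$r_1(\mu_1)\le\rho_1,\quad\text{with equality if }\mu_1>b,\tag{2.6}$$
$$r_{m+1}(\mu_{m+1})\le\rho_m,\quad\text{with equality if }\mu_{m+1}>\bar\mu_m,\tag{2.7}$$
$$W(m+1)\rho_{m+1}=W(m)\rho_m+w_{m+1}r_{m+1}(\mu_{m+1}).\tag{2.8}$$
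*These numbers are determined by $\boldsymbol\mu$ and $\varepsilon$, they satisfy $\rho_1\ge\dots\ge\rho_n\ge0$, and*
$$\lambda_{m+1}=W(m)(\rho_m-\rho_{m+1})=\frac{W(m)w_{m+1}}{W(m+1)}\big(\rho_m-r_{m+1}(\mu_{m+1})\big).\tag{2.9}$$

PROOF. The Kuhn–Tucker conditions ask that $\lambda_i\ge0$, that $\lambda_i=0$ when $\mu_i>\bar\mu_{i-1}$, and that
$$\varepsilon w_i-w_ir_i(\mu_i)=\lambda_i-w_i\sum_{m>i}\lambda_m/W(m-1),\qquad i=1,\dots,n.$$
Put $\rho_i=\varepsilon+\sum_{m>i}\lambda_m/W(m-1)$. The equations become $\lambda_i=w_i(\rho_i-r_i(\mu_i))$, while by definition $\lambda_{m+1}=W(m)(\rho_m-\rho_{m+1})$. Comparing the two gives (2.8) and (2.9). The conditions on the $\lambda_i$ are then (2.6) and (2.7).

Conversely, given (2.6)–(2.8), define $\lambda_i=w_i(\rho_i-r_i(\mu_i))$ and reverse the steps. Finally, (2.8) determines $\rho_{n-1},\dots,\rho_1$ from $\rho_n$. □

**THEOREM 2.1.** *Assume (H).*

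*(i) The equation $\rho_n(s)=0$ has exactly one root $s^*\in S$. The vector $\boldsymbol\mu^*=\mathbf u(s^*)$ is the unique solution of (2.2), and it is the only stationary vector.*

*(ii) For all $s\in S$, $\rho_n(s)$ has the sign of $s-s^*$.*

*(iii) Each $u_m(s)$ is nonincreasing in $s$. Consequently, if $\rho_n(s_-)\le0\le\rho_n(s_+)$, then*
$$u_m(s_+)\le\mu_m^*\le u_m(s_-),\qquad m=1,\dots,n.$$

Thus $s^*$ can be found by bisection. Each trial takes one pass through the data, and each bracket gives upper and lower bounds for all coordinates of the estimate.

PROOF. Let $a\in I$ and $\rho\ge0$. By (2.3), exactly one $x\in I$ satisfies $x\ge a$ and $r_i(x)\le\rho$ with equality in at least one of the two. It is $x=\max(a,h_i(\rho))$, and then $r_i(x)=\min(\rho,r_i(a))$. The $\rho_m$ are nonincreasing in $m$ both in (2.5) and in Proposition 2.1, so all are nonnegative when $\rho_n\ge0$. In that case (2.4)–(2.5) are therefore equivalent to feasibility together with (2.6)–(2.8). Hence
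$$\text{the }\varepsilon\text{-stationary vectors are the }\mathbf u(s),\ s\in S,\text{ with }\rho_n(s)=\varepsilon,\tag{2.10}$$
and $s=\rho_1$ is determined by the vector and $\varepsilon$.

Next let $\varphi$ be a primitive of $\exp\{-\int_{x_0}^xdt/k(t)\}$. It is strictly increasing, concave and twice continuously differentiable. For $\sigma\ge0$ put
$$G_\sigma(\boldsymbol\mu)=F(\boldsymbol\mu)+\sigma\varphi(\bar\mu_n).$$
Use the coordinates $y_i=\varphi(\mu_i)$. By Inequality A.1, each $\varphi(\bar\mu_m)$ is convex in $\mathbf y$. Also $\ell(g_i,\mu_i)$ is convex in $y_i$, and strictly convex if $g_i\in I$. The constraints read $y_{m+1}\ge\varphi(\bar\mu_m)$. So in these coordinates $\mathcal C$ is a convex set and $G_\sigma$ is a convex function.

Suppose $\boldsymbol\mu$ is $\varepsilon$-stationary, and take $\sigma=\varepsilon W(n)/\varphi'(\bar\mu_n)$. At $\boldsymbol\mu$ the functions $G_\sigma$ and $F+\varepsilon W(n)\bar\mu_n$ have the same gradient. So $G_\sigma$ has nonnegative initial derivative along every smooth path in $\mathcal C$ that starts at $\boldsymbol\mu$. Applying this to segments in the coordinates $\mathbf y$ shows that $\boldsymbol\mu$ minimizes $G_\sigma$ over $\mathcal C$.

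Moreover, $G_\sigma$ has at most one minimizer. By strict convexity, two minimizers agree in each coordinate with $g_i\in I$. If $g_i=\alpha$, every minimizer has $\mu_i=\bar\mu_{i-1}$, since otherwise lowering $\mu_i$ would preserve the constraints and decrease $G_\sigma$. By induction on $i$ the two agree in all coordinates.

A solution of (2.2) exists and is stationary. The case $\varepsilon=\sigma=0$, together with (2.10), now proves (i).

For (ii), note that $\rho_n(0)\le\rho_1(0)=0$. Since $\rho_n$ is continuous and has only one zero, it is negative on $[0,s^*)$ and has constant sign to the right of $s^*$. Take a closed ball in $I^n$ centered at $\boldsymbol\mu^*$. Since $\boldsymbol\mu^*$ is the unique solution, for small $\varepsilon>0$ the minimum of $F+\varepsilon W(n)\bar\mu_n$ over the part of $\mathcal C$ in the ball is not attained on the bounding sphere. So an $\varepsilon$-stationary vector exists. By (2.10), $\rho_n$ takes a positive value, and (ii) follows.

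For (iii), consider for $s\ge s^*$ the continuous function
$$\sigma(s)=W(n)\rho_n(s)/\varphi'(\bar u_n(s)).$$
Its value determines $\mathbf u(s)$, as the minimizer of $G_{\sigma(s)}$. It therefore determines $\rho_n(s)$, and then $s$. Thus $\sigma$ is one-to-one. It vanishes at $s^*$ and is positive afterwards, so it is increasing.

If $\sigma<\sigma'$ and $\mathbf u,\mathbf u'$ minimize $G_\sigma,G_{\sigma'}$, then adding $G_\sigma(\mathbf u)\le G_\sigma(\mathbf u')$ and $G_{\sigma'}(\mathbf u')\le G_{\sigma'}(\mathbf u)$ gives $\bar u_n'\le\bar u_n$. As $\varphi'$ is nonincreasing, $\rho_n(s)=\sigma(s)\varphi'(\bar u_n(s))/W(n)$ increases for $s\ge s^*$. With (ii), this shows that $\rho_n(s)^+$ is nondecreasing on $S$.

The same argument for the first $m$ populations shows that each $\rho_m(s)^+$ is nondecreasing. Since $h_{m+1}(\rho_m)=h_{m+1}(\rho_m^+)$, part (iii) follows from (2.4) and (2.5) by induction. □

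For Poisson and geometric populations with $b=0$ it is natural to allow zero means, and the first sample means may vanish. If all vanish, the estimate is $\mathbf 0$. Otherwise suppose $g_1=\dots=g_{j-1}=0<g_j$. Then $\mu_1^*=\dots=\mu_{j-1}^*=0$, because lowering these coordinates to zero increases the likelihood and preserves the constraints. Keep these zeros in the running averages, and start (2.5) at $m=j$ with $u_j=h_j(s)$, $\rho_j=s$, $s\ge0$.

Theorem 2.1 and its proof then hold with $j$ in the role of the first index. For existence, note that every term of $F$ is bounded below and that $\mu_i\ge w_j\mu_j/W(j)$ for $i>j$. Convexity of $\varphi(\bar\mu_m)$ for $m\ge j$ follows on letting the first $j-1$ coordinates decrease to zero.

The lower-starshaped problem is obtained by a change of sign. Replacing $V(x)$ on $I$ by $V(-x)$ on $-I$ replaces $(A(x),B(x))$ by $(-B(-x),-A(-x))$. So (H) turns into

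**(H′)** *There is a function $k$ on $I$, either positive and concave or identically $\infty$, such that $A\le-1/k\le B$.*

This proves the following.

**THEOREM 2.1′.** *Assume (H′), and assume (2.1) with $x\uparrow\beta$ in place of $x\downarrow\alpha$. For $\mathbf g\in I^n$, $F$ has a unique minimizer among the lower-starshaped vectors in $I^n$. It is the negative of the vector given by Theorem 2.1 for the data $-\mathbf g$, the variance function $V(-x)$ and $b=-\beta$.*

The normal, Poisson and binomial families satisfy (H′) with $k\equiv\infty$.

## 3. The uniqueness problem

Condition (H) entered the proof as a device for producing convexity. We now show that it cannot be weakened. In this section $b=\alpha$, the weights and sample sizes range over all positive numbers, and $\mathbf g$ ranges over $I^n$.

**PROPOSITION 3.1.** *Fix $n$, $\mathbf w$ and $\boldsymbol\nu$. If (2.2) has a unique solution for every $\mathbf g\in I^n$, then for every such $\mathbf g$ the solution is the only stationary vector.*

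PROOF. Let $P$ be the projection onto the closed convex cone of all upper-starshaped vectors in $\mathbb R^n$, for the inner product $\sum w_ix_iy_i$. Write $\mathbf r=(r_i(\mu_i))$. A vector $\boldsymbol\mu\in\mathcal C$ is stationary exactly when $\mathbf r$ is an outer normal to the cone at $\boldsymbol\mu$, that is, when $P(\boldsymbol\mu+\mathbf r)=\boldsymbol\mu$.

For $\mathbf z$ with $P\mathbf z\in I^n$ put
$$\Gamma_i(\mathbf z)=(P\mathbf z)_i+\frac{w_i}{\nu_i}V\big((P\mathbf z)_i\big)(\mathbf z-P\mathbf z)_i,$$
and let $Z=\{\mathbf z:P\mathbf z\in I^n,\ \Gamma(\mathbf z)\in I^n\}$. The set $Z$ is open. It is connected, since it contains the convex set $\mathcal C$ and, with each $\mathbf z$, the segment from $\mathbf z$ to $P\mathbf z$.

Let $\zeta(\mathbf g)\in Z$ be the solution for $\mathbf g$ plus its vector of scores. By Lemma A.1 and uniqueness, $\zeta$ is continuous. It is one-to-one because $\Gamma(\zeta(\mathbf g))=\mathbf g$. By invariance of domain its image is open. The image is also closed in $Z$, being $\{\mathbf z\in Z:\zeta(\Gamma(\mathbf z))=\mathbf z\}$. So the image is $Z$.

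If $\boldsymbol\mu$ is stationary for $\mathbf g$, then $\mathbf z=\boldsymbol\mu+\mathbf r$ lies in $Z$ and $\Gamma(\mathbf z)=\mathbf g$. Hence $\mathbf z=\zeta(\mathbf g)$, and $\boldsymbol\mu=P\mathbf z$ is the solution. □

**THEOREM 3.1.** *Under (2.1), the following are equivalent.*

*(i) Condition (H) holds.*

*(ii) Problem (2.2) has a unique solution for all $n$, $\mathbf w$, $\boldsymbol\nu$ and $\mathbf g\in I^n$.*

*(iii) The same is true for $n=3$.*

*If $\beta=\infty$, the equivalence persists when (ii) and (iii) are restricted to $\boldsymbol\nu=\mathbf w$.*

PROOF. By Theorem 2.1 it remains to derive (i) from (iii). Take $x_1<x_2$ in $I$ and positive $p_1,p_2$ with sum $1$, and put $a=p_1x_1+p_2x_2$. Take $g_1>x_1$, $g_2>x_2$ and $g_3<a$ in $I$. Let $w_1=p_1$ and $w_2=p_2$, and choose $w_3$, $\boldsymbol\nu$ and $\rho>0$ so that
$$r_1(x_1)=r_2(x_2)=\rho,\qquad w_3r_3(a)=-\rho.$$
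By Proposition 2.1, $\boldsymbol\mu=(x_1,x_2,a)$ is stationary. By Proposition 3.1 it is the solution.

For any $\xi_1,\xi_2$, small displacements of either sign in the direction $(\xi_1,\xi_2,p_1\xi_1+p_2\xi_2)$ are feasible. So the second derivative of $F$ in that direction is nonnegative. The Hessian of $F$ is diagonal, with entries
$$w_ir_i(\mu_i)\Big(v(\mu_i)+\frac1{g_i-\mu_i}\Big).$$
Divide by $\rho$, and let $g_1,g_2\to\beta$ and $g_3\to\alpha$. This gives
$$p_1B(x_1)\xi_1^2+p_2B(x_2)\xi_2^2\ \ge\ A(a)(p_1\xi_1+p_2\xi_2)^2.\tag{3.1}$$
If $\beta=\infty$, the same limit is available with $\boldsymbol\nu=\mathbf w$. Take $g_i=x_i+\rho V(x_i)$ for $i=1,2$ and $w_3=\rho V(a)/(a-g_3)$, and let $\rho\to\infty$.

In (3.1) take $(\xi_1,\xi_2)=(p_2,-p_1)$ and let $x_2\downarrow x_1$. This shows that $B\ge0$. If $A\le0$ everywhere, (H) holds with $k\equiv\infty$.

Suppose instead that $A(a_0)>0$ for some $a_0$. Then $B(a_0)\ge A(a_0)>0$. Any other point of $I$ can serve as one of $x_1,x_2$ in (3.1) with $a=a_0$. Setting the other $\xi$ equal to zero shows that $B>0$ there too. Now put $\xi_i=1/B(x_i)$ in (3.1), for arbitrary $x_i$ and $p_i$, to obtain
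$$A(a)\Big(\frac{p_1}{B(x_1)}+\frac{p_2}{B(x_2)}\Big)\le1.\tag{3.2}$$
This also holds when $x_1=x_2$, because $A\le B$.

Let $k$ be the least concave majorant of $1/B$ on $I$, with the value $\infty$ allowed. On an interval, $k(a)$ is the supremum of the sum in (3.2) over all two-point representations of $a$. Thus $k(a_0)\le1/A(a_0)<\infty$. A positive concave function that is finite at one point of an open interval is finite throughout. Finally, $kB\ge1$ by definition and $kA\le1$ by (3.2). This is (H). □

Condition (H) holds for every nonzero $V(x)=x(c_0+c_1x+c_2x^2)$ on $(0,\infty)$ with $c_j\ge0$. If the roots of $V$ are real, take $k=V/V'$, which is concave as a multiple of a harmonic mean of positive affine functions. Otherwise rescale to $V=x(1+cx+x^2)$ with $0\le c<2$, and take $k=(1+x)/3$. The two required inequalities reduce to
$$(1-x)^2+2cx+(2-c)\ge0,\qquad(1-x)^2+2cx+(2-c)x^2\ge0.$$

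The condition fails for the hyperbolic secant family, $V=1+x^2$ on $\mathbb R$, where $B(x)<0$ for $x<0$. Nor is it enough that $V$ be increasing and convex. For $V=x+x^{10}$ it would require $k(1/2)>0.49$ and $k(2)<0.23$, whereas a positive concave function on $(0,\infty)$ is nondecreasing.

By the change of sign, (H′) is likewise necessary in Theorem 2.1′. The gamma and geometric families have $A>0$ and so violate (H′). Their upper-starshaped estimate is always unique, but their lower-starshaped problem has more than one solution for some $\mathbf w$, $\boldsymbol\nu$ and $\mathbf g\in I^3$.

## 4. Discussion of Shaked's conjecture

In this section $\boldsymbol\nu=\mathbf w$, $b=\alpha$ and $\mathbf g\in I^n$. Call the index $m+1$ a *violation* if $g_{m+1}<\bar g_m$. Let $L(\mathbf g)$ be the subspace on which $\mu_{m+1}=\bar\mu_m$ at every violation.

We say that Shaked's algorithm *succeeds* at $\mathbf g$ if some solution of (2.2) lies in $L(\mathbf g)$ and is a critical point of $F$ restricted to $L(\mathbf g)$. When it does not succeed, no choice among the roots of its equations gives the m.l.e. The gradients of the constraints are linearly independent. Hence success means that, for some solution, $\mu_{m+1}=\bar\mu_m$ at each violation and $\lambda_{m+1}=0$ at each other index.

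For a stationary vector $\boldsymbol\mu$ put
$$\tau_m=\bar\mu_m+\rho_mV(\bar\mu_m),$$
$$J_m=W(m)V(\bar\mu_m)+w_{m+1}V(\mu_{m+1})-W(m+1)V(\bar\mu_{m+1}).$$
Identity A.1, which does not require (H), states that
$$W(m)(\bar g_m-\tau_m)=\sum_{j<m}\rho_jJ_j.\tag{4.1}$$
The correct pooling threshold turns out to be $\tau_m$ rather than $\bar g_m$.

**PROPOSITION 4.1.** *Assume (H). At the solution, $\mu^*_{m+1}=\bar\mu^*_m$ if and only if $g_{m+1}\le\tau_m$, and $\lambda_{m+1}>0$ if and only if $g_{m+1}<\tau_m$. If $V$ is convex then $\tau_m\le\bar g_m$, and if $V$ is concave then $\tau_m\ge\bar g_m$.*

PROOF. We have $\rho_m-r_{m+1}(\bar\mu^*_m)=(\tau_m-g_{m+1})/V(\bar\mu^*_m)$. The first two assertions therefore follow from (2.3), (2.5) and (2.9). The others follow from (4.1), since $\rho_j\ge0$ and $J_j$ is the gap in Jensen's inequality for $V$. □

For affine $V$ we get $\tau_m=\bar g_m$, and Shaked's formulas follow. Indeed $\bar\mu^*_{m+1}=\bar\mu^*_m$ at a violation, $\rho_{m+1}=\rho_m$ elsewhere, and $\rho_n=0$. So in the Poisson case
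$$\mu_m^*=\frac{\max(g_m,\bar g_m)}{1+\rho_m},\qquad\frac1{1+\rho_m}=\prod_{j>m}\min(1,\bar g_j/\bar g_{j-1}),$$
and in the normal case
$$\mu_m^*=\max(g_m,\bar g_m)-\rho_m,\qquad\rho_m=\sum_{j>m}(\bar g_{j-1}-\bar g_j)^+.$$
The normal formula solves the problem with $b=-\infty$. It need not respect $\mu_1\ge0$, even for nonnegative data: for the illustration of Section 2 it gives $\mu_1=-1/3$.

**THEOREM 4.1.** *Fix $n$ and any positive weights.*

*(i) If $V$ is affine, or if (H) holds and $n\le3$, the algorithm succeeds at every $\mathbf g\in I^n$.*

*(ii) If $n\ge4$ and $V$ is not affine, it fails on a nonempty open subset of $I^n$, whether or not (H) holds.*

PROOF. (i) The affine case follows from Proposition 4.1. So does the case $n\le2$, since $\tau_1=g_1$. Let $n=3$. If $g_2\le g_1$, then $\mu_2^*=\mu_1^*$, so $J_1=0$ and $\tau_2=\bar g_2$, and Proposition 4.1 applies again. If $g_2>g_1$, then $\lambda_2=0$. In this case either $\mathbf g\in\mathcal C$ and $\boldsymbol\mu^*=\mathbf g$, or index $3$ is a violation. In the latter event $\boldsymbol\mu^*\ne\mathbf g$ forces $\lambda_3>0$, and so $\mu_3^*=\bar\mu_2^*$.

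(ii) For $x<y$ put $a=(w_1x+w_2y)/W(2)$ and
$$J=w_1V(x)+w_2V(y)-W(2)V(a).$$
If $J$ vanished identically, differentiation in $x$ and in $y$ would give $V'(x)=V'(a)=V'(y)$, and $V$ would be affine. So we may fix $x<y$ with $J\ne0$. Consider the data
$$\mathbf g^0=(x,\,y,\,a,\,a-\eta,\dots,a-\eta).$$
For $\eta=0$ the only solution is $\mathbf g^0$ itself, and all its scores vanish. By Lemma A.1 we can fix $\eta>0$ so small that, at every solution for $\mathbf g^0$, $J_1$ has the sign of $J$ and
$$1+\rho_2V'>0\quad\text{on }[\bar\mu_2,\mu_3].\tag{4.2}$$
At each of these solutions $\rho_1>0$. Otherwise all the $\rho_m$, and hence all the scores, would vanish, although $\mathbf g^0\notin\mathcal C$. Since $g_3^0=\bar g_2^0$, (4.1) shows that $g_3^0-\tau_2$ has the sign of $J$.

By Lemma A.1 again, there is a neighborhood of $\mathbf g^0$ in which every solution satisfies (4.2) and has $g_3-\tau_2$ of the sign of $J$. Take $\mathbf g$ in the nonempty open part of this neighborhood where $\bar g_2-g_3$ also has the sign of $J$.

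If $J>0$, then $\tau_2<g_3<\bar g_2$. Success requires $\mu_3=\bar\mu_2$. But then (2.7) gives $g_3\le\tau_2$, a contradiction.

If $J<0$, then $\bar g_2<g_3<\tau_2$. Success requires $\lambda_3=0$, that is, $g_3=\mu_3+\rho_2V(\mu_3)$. By (4.2) this is at least $\tau_2$, again a contradiction. □

Multiplying all weights by a common factor changes neither the solution nor the algorithm. For lattice families and integer weights, the open set in (ii) therefore contains attainable data once the samples are enlarged proportionally.

For gamma populations the failure is also typical.

**THEOREM 4.2.** *Let $V(x)=x^2$ and $w_i=1$, and let $g_1,g_2,\dots$ be independent with a common gamma distribution. There is a constant $c>0$ such that, almost surely, for all large $n$, the m.l.e. based on $g_1,\dots,g_n$ has $\mu^*_{m+1}>\bar\mu^*_m$ at no fewer than $cn$ violations.*

PROOF. By a change of scale assume $Eg_i=1$. Write $\boldsymbol\mu$ for the m.l.e. and $N=\lfloor n/4\rfloor$. By (4.1),
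$$D_m:=m(\bar g_m-\tau_m)=\sum_{j<m}\frac j{j+1}\,\rho_j(\mu_{j+1}-\bar\mu_j)^2,$$
which is nonnegative and nondecreasing in $m$. We first bound $D_{3N}$ from below.

Fix $p>0$ smaller than both $P(g_1\le1/4)$ and $P(g_1\ge7/4)$. By the strong law, almost surely the following hold for all large $n$:

- $|\bar g_m-1|\le1/4$ for all $m\ge N$;
- $g_{m+1}\le1/4$ for at least $pN$ indices $m\in[2N,3N)$;
- $g_{m+1}\ge7/4$ for at least $pN$ indices $m\in[N,2N)$.

Suppose that $D_{3N}\le N/4$. Then for $N\le m\le3N$,
$$1/2\le\tau_m=\bar\mu_m+\rho_m\bar\mu_m^2\le5/4.$$
For $m\in[2N,3N)$ with $g_{m+1}\le1/4$, (2.5) gives
$$\rho_m-\rho_{m+1}=\frac{\tau_m-g_{m+1}}{(m+1)\bar\mu_m^2}\ge\frac1{20N}.$$
Hence $\rho_m\ge p/20$ for $m\le2N$.

For $m\in[N,2N)$ with $g_{m+1}\ge7/4$, Proposition 4.1 and (2.7) give $g_{m+1}=\mu_{m+1}+\rho_m\mu_{m+1}^2$. Putting $y=\rho_m^{1/2}(\mu_{m+1}-\bar\mu_m)$, we obtain
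$$\tfrac12\le g_{m+1}-\tau_m=\big(\rho_m^{-1/2}+2\rho_m^{1/2}\bar\mu_m\big)y+y^2\le\big(\sqrt{20/p}+\sqrt5\big)y+y^2.$$
So $y\ge y_0$ for some $y_0>0$ that depends only on $p$, and $D_{3N}\ge pNy_0^2/2$.

In all cases, therefore, $D_{3N}\ge4\delta N$, where $4\delta=\min(1/4,\,py_0^2/2)$. It follows that $\tau_m\le\bar g_m-\delta$ for $3N\le m<4N$. For large $n$ we also have $|\bar g_m-1|<\delta/3$ in this range. Every such $m$ with $1-2\delta/3<g_{m+1}<1-\delta/3$ then satisfies $\tau_m<g_{m+1}<\bar g_m$. By the strong law these indices have a positive limiting frequency. Proposition 4.1 completes the proof. □

Shaked remarked that he could not obtain explicit expressions in the gamma and geometric problems. The next result shows that the scalar equation of Theorem 2.1 cannot be replaced by a formula built from arithmetic operations and roots.

**THEOREM 4.3.** *For the geometric problem with $n=3$, and for the gamma problem with $n=4$, there are positive integer weights and positive rational data for which some coordinate of the m.l.e. is not expressible by radicals over $\mathbb Q$.*

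PROOF. In the geometric problem take $\mathbf w=(1,1,2)$ and $\mathbf g=(1,15,2)$. By Theorem 4.1(i) the solution has the form $(a-x,a+x,a)$, with scores $(s,s,-s)$. Thus
$$s=\frac{a-2}{a(a+1)},\qquad sx^2=10-2a,\qquad x\big(1+s(1+2a)\big)=7.$$
Eliminating $s$ and $x$ shows that $a$ is a root of
$$\begin{aligned}f(a)&=2(a-5)(3a^2-2a-2)^2+49a(a+1)(a-2)\\&=18a^5-114a^4+153a^3+47a^2-170a-40.\end{aligned}$$
The coefficients of
$$f(5+z)=18z^5+336z^4+2373z^3+7742z^2+11025z+4410$$
have $7$-adic valuations $0,1,1,2,2,2$. By the Newton polygon every root $z$ has valuation $2/5$, so $f$ is irreducible.

Next, $f(-1)<0<f(-1/2)$ and $f(0)<0$, so by Descartes' rule $f$ has exactly two negative roots. The first expression for $f$ shows that $f<0$ on $[0,2]$. Also
$$f(2+z)=18z^5+66z^4-39z^3-331z^2-354z-216$$
has exactly one positive root. An irreducible rational quintic with exactly three real roots has Galois group $S_5$, which is not solvable.

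For the gamma problem we use two standard theorems.

- The monodromy group of a general hyperplane section of an irreducible complex curve of degree $d$ spanning $\mathbb P^3$ is $S_d$ (Arbarello et al. (1985), Chapter III, Section 1).
- The rational points at which a finite Galois extension of $\mathbb Q(w_1,\dots,w_4)$ keeps its group under specialization are dense in $\mathbb R^4$ (Hilbert's irreducibility theorem; Serre (1992), Chapter 3).

Take $\mathbf w$ near $(1,1,1,1)$, $\kappa=W(3)/w_4$ and $\mathbf g=(1,2,3,1/\kappa)$. Proposition 4.1 gives $\lambda_2=\lambda_3=0$. Since $\mathbf g\notin\mathcal C$, the scores at the solution are $(s,s,s,-\kappa s)$ with $s>0$, and $\mu^*_4=\bar\mu^*_3$. Put
$$y_i=1+2s\mu_i^*\quad(i\le3),\qquad y_4=1-2\kappa s\mu_4^*.$$
With $t=4s$ and $(\gamma_1,\dots,\gamma_4)=(1,2,3,-1)$, these numbers satisfy
$$y_i^2=1+\gamma_it\quad(i=1,\dots,4),\qquad\sum_iw_i(y_i-1)=0.\tag{4.3}$$

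Eliminating $t$ from the first four equations gives three quadrics, which define a curve $X\subset\mathbb P^4$ of degree $8$ with eight points at infinity. The four polynomials $1+\gamma_it$ are multiplicatively independent modulo squares in $\mathbb C(t)$. So $X$ is irreducible and lies in no hyperplane.

The point $\mathbf e=(1,1,1,1)$ is a smooth point of $X$. For the projection from $\mathbf e$, the degree of the map times the degree of the image is therefore $7$. The image spans $\mathbb P^3$ and so is not a line. Hence the projection is birational onto a curve of degree $7$.

The last equation in (4.3) runs through the hyperplanes containing $\mathbf e$. For general $\mathbf w$ it cuts $X$ in $\mathbf e$ and seven other points. By the first theorem quoted, the Galois group of these seven points over $\mathbb C(\mathbf w)$, and hence over $\mathbb Q(\mathbf w)$, is $S_7$. By the second, the group is $S_7$ over $\mathbb Q$ for some rational $\mathbf w$ near $(1,1,1,1)$. Rescaling makes these weights integers without changing $\mathbf g$ or $\boldsymbol\mu^*$.

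Since $s>0$, the point $\mathbf y$ is one of the seven. Its coordinates are rational functions of $\boldsymbol\mu^*$, because $s=(1-\mu_1^*)/(\mu_1^*)^2$. If $\boldsymbol\mu^*$ were expressible by radicals, $\mathbf y$ and its six conjugates would be defined over a solvable Galois extension of $\mathbb Q$. This is impossible. □

## 5. A numerical example and an application

**5.1. A counterexample to both cases of the conjecture.** Table 5.1 lists gamma data and geometric data, with $\boldsymbol\nu=\mathbf w$, that have the same m.l.e.

TABLE 5.1. *Data for which Shaked's algorithm fails.*

| $i$ | $w_i$ | $g_i$ (gamma) | $g_i$ (geometric) | $\mu_i^*$ | $\bar\mu_i^*$ | $r_i(\mu_i^*)$ | $\rho_i$ |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 2 | 3 | 1 | 1 | 1 | 1 |
| 2 | 1 | 240 | 255 | 15 | 8 | 1 | 1 |
| 3 | 2 | 110 | 120 | 10 | 9 | 1 | 1 |
| 4 | 45 | 9/5 | 1 | 9 | 9 | −4/45 | 0 |

Conditions (2.6)–(2.8) can be read off the table. By Theorem 2.1, $(1,15,10,9)$ is the unique m.l.e. in both problems. Index $3$ is a violation in both, since $110<121$ and $120<129$. The algorithm therefore imposes $\mu_3=\bar\mu_2$, whereas $\mu_3^*=10>8=\bar\mu_2^*$. By Theorem 4.1(i), no counterexample with positive data has fewer populations.

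**5.2. Piecewise exponential IHRA distributions.** Suppose a hazard rate takes the constant values $\mu_1,\dots,\mu_n$ on consecutive intervals of lengths $w_1,\dots,w_n$, starting at time zero. On the $(m+1)$st interval the derivative of the hazard rate average has the sign of $\mu_{m+1}-\bar\mu_m$. So the IHRA property on these intervals is the upper-starshaped restriction.

In a life test with independent right censoring, let $d_i$ be the number of failures and $E_i>0$ the total time at risk in the $i$th interval. The likelihood is proportional to $\prod_i\mu_i^{d_i}e^{-E_i\mu_i}$. This is (2.2) with $V(x)=x$, $\nu_i=E_i$ and $g_i=d_i/E_i$.

The $E_i$ are generally not proportional to the $w_i$, so Shaked's Poisson formula does not apply. Theorem 2.1, with the modification for initial zeros, gives the exact m.l.e. on taking
$$h_i(\rho)=\frac{d_i}{E_i+w_i\rho^+}.$$
The estimated probability of surviving the first $m$ intervals is $\exp\{-W(m)\bar\mu_m^*\}$.

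## APPENDIX

We prove here the lemma, the inequality and the identity used in the text.

**Lemma A.1.** *Assume (2.1), and let $\mathbf g$ be as in Section 2. Then (2.2) has a solution. If $\mathbf g^{(j)}\to\mathbf g\in I^n$ and $\boldsymbol\mu^{(j)}$ is a solution for $\mathbf g^{(j)}$, then a subsequence of $\boldsymbol\mu^{(j)}$ converges to a solution for $\mathbf g$.*

PROOF. Let $c=\max(b,g_1,\dots,g_n)\in I$. Replacing each $\mu_i$ by $\min(\mu_i,c)$ preserves $\mathcal C$. Indeed $\min(\mu_{m+1},c)\ge\min(\bar\mu_m,c)$, which is at least the $m$th running average of the truncated vector. The replacement strictly decreases $F$ if it changes $\boldsymbol\mu$. Since also $\mu_i\ge\mu_1$ on $\mathcal C$, we may confine attention to vectors with $\mu_1\le\mu_i\le c$.

If $g_i\in I$, then $\ell(g_i,\mu_i)\ge\ell(g_i,g_i)$. If $g_i=\alpha$, then $\ell(g_i,\mu_i)\ge\ell(\alpha,\mu_1)$. As $\ell$ is affine in its first argument, the bounds of the second kind combine with $\nu_1\ell(g_1,\mu_1)$ into a positive multiple of $\ell(g',\mu_1)$, for some $g'\in I$. By (2.1), $F\to\infty$ as $\mu_1\downarrow\alpha$. So the minimization takes place over a compact subset of $\mathcal C$, and a solution exists.

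For $x<x_0$, $\ell(g,x)$ increases with $g$. Hence one compact set serves for all data near a given $\mathbf g\in I^n$. The second assertion follows from the joint continuity of $F$ in $\mathbf g$ and $\boldsymbol\mu$. □

**Inequality A.1.** *Assume (H), and let $\varphi$ be as in the proof of Theorem 2.1. Let $\boldsymbol\mu(t)$ be a path in $I^n$ along which every $\varphi(\mu_i)$ is affine in $t$. Then*
$$\frac{d^2}{dt^2}\varphi(\bar\mu_m)\ge0,\qquad\frac{d^2}{dt^2}\ell(g_i,\mu_i)\ge0.$$
*The second inequality is strict if $g_i\in I$ and $\mu_i'\ne0$.*

PROOF. Since $\varphi''=-\varphi'/k$, we have $\mu_i''=(\mu_i')^2/k(\mu_i)$. With $p_i=w_i/W(m)$,
$$\frac{d^2}{dt^2}\varphi(\bar\mu_m)=\varphi'(\bar\mu_m)\Big[\sum_{i\le m}\frac{p_i(\mu_i')^2}{k(\mu_i)}-\frac{(\sum_{i\le m}p_i\mu_i')^2}{k(\bar\mu_m)}\Big].$$
This is zero if $k\equiv\infty$. Otherwise it is nonnegative by the Cauchy–Schwarz inequality and the bound $\sum p_ik(\mu_i)\le k(\bar\mu_m)$. This is the classical computation for quasi-arithmetic means.

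Next,
$$\frac{d^2}{dt^2}\ell(g_i,\mu_i)=\frac{(\mu_i')^2}{V(\mu_i)}\Big[1+(g_i-\mu_i)\Big(v(\mu_i)-\frac1{k(\mu_i)}\Big)\Big].$$
By (H),
$$-\frac1{\beta-\mu_i}\le v(\mu_i)-\frac1{k(\mu_i)}\le\frac1{\mu_i-\alpha}.$$
So the bracket is at least $1-(g_i-\mu_i)/(\beta-\mu_i)$ when $g_i\ge\mu_i$, and at least $1-(\mu_i-g_i)/(\mu_i-\alpha)$ when $g_i\le\mu_i$. It is thus positive for $g_i\in I$ and nonnegative for $g_i=\alpha$. □

**Identity A.1.** *If $\boldsymbol\nu=\mathbf w$, $b=\alpha$ and $\boldsymbol\mu$ is stationary, then (4.1) holds for $m=1,\dots,n$.*

PROOF. By (2.6), $\tau_1=g_1$. By induction it suffices to show that
$$W(m)\tau_m+w_{m+1}g_{m+1}-W(m+1)\tau_{m+1}=\rho_mJ_m.$$
Write $r=r_{m+1}(\mu_{m+1})$, so that $g_{m+1}=\mu_{m+1}+rV(\mu_{m+1})$. The left side equals
$$W(m)\rho_mV(\bar\mu_m)+w_{m+1}rV(\mu_{m+1})-W(m+1)\rho_{m+1}V(\bar\mu_{m+1}).$$
If $\mu_{m+1}=\bar\mu_m$, the three values of $V$ coincide. The expression then vanishes by (2.8), and $J_m=0$. If $\mu_{m+1}>\bar\mu_m$, then $r=\rho_m=\rho_{m+1}$ by (2.7) and (2.8), and the expression is $\rho_mJ_m$. □
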